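\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf On the Identifiability of the Degree-Corrected Stochastic Block Model with Latent Memberships and Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Degree-Corrected Stochastic Block Model (DCSBM) when the memberships and degree parameters are latent, with an unknown and arbitrarily dependent joint law. Let the $K\times K$ connection matrix be nonnegative, with pairwise linearly independent rows and positive diagonal. We prove that the law of the network determines it up to scaling and permutation, among models with at most $K$ communities, if with positive probability every community has more than $6K$ members. The order is optimal, since $2K-4$ members do not suffice. Without the assumption on the diagonal, $22K^2$ members suffice. For independent and identically distributed nodes, the matrix is identified among all graphons. In that case, if the matrix has rank $r$, subgraphs of maximum degree $2(K-r)+3$ identify it among such models with at most $K$ communities, and this bound is exact.
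\end{abstract}

\section{Introduction}
Block models explain the links of a network through a partition of its nodes into $K$ communities. In the Stochastic Block Model (SBM), the probability of a link is read from a $K\times K$ matrix $B$ \citep{HLL}. The Degree-Corrected Stochastic Block Model (DCSBM) multiplies it by a degree parameter for each endpoint \citep{KN}. The model is used in two ways. In the first, the memberships and degree parameters are unknown constants. In the second, they are latent random variables, as in \citet{ZLZ}, and $B$ is the parameter of interest. The second view also applies to a collection of networks that share $B$ but are formed by different individuals.

For the first view, \citet{PZH} proved that a DCSBM with $B$ of full rank is identifiable, up to scaling and permutation, when each community has at least three members. \citet{ALA} characterized the identifiability of fixed memberships without full rank. Both arguments start from the expected adjacency matrix. In the second view this matrix can say nothing about the communities: for exchangeable nodes, its off-diagonal entries are all equal. Known results with latent labels concern the SBM with independent nodes. \citet{AMR} obtained generic identifiability from $O(K^4)$ nodes, and \citet{CDP} needed $2K$ nodes when the expected degrees are distinct. \citet{LS} showed that every SBM is determined among all graphons by finitely many nodes, and \citet{GKP} reduced the number to $4K^2-K$. A DCSBM whose degree parameters take $M$ values is an SBM with up to $KM$ classes, so these bounds diverge with $M$. We know of no earlier bound that covers continuous degree laws or arbitrarily dependent nodes.

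In this paper, we show that a condition on community sizes alone identifies $B$, whatever the joint law of the latent variables. We assume that $B$ is nonnegative with pairwise linearly independent rows, and compare it with all models having at most $K$ communities. If $B$ has positive diagonal, it suffices that all communities have more than $6K$ members with positive probability. For other $B$, $22K^2$ members suffice (Theorem \ref{thm1}). A counterexample with $2K-4$ members shows that the first bound has the right order. Another shows that no constant is enough even under full rank. When the nodes are independent and identically distributed and the diagonal is positive, $6K^2+K$ nodes force both the degree-corrected structure and $B$ among all graphons (Theorem \ref{thm2}). This is the order obtained by \citet{GKP} without degree correction. For such nodes we also find exactly how large the maximum degree of the subgraphs used for identification must be in the worst case. It is $2(K-\rank(B))+3$, which equals three under full rank (Theorem \ref{thm3}).

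Two ideas in the proof of Theorem \ref{thm1} come from earlier work. Removing node effects by contrasts on four nodes is familiar in econometrics \citep{Graham,Jochmans}; see \citet{Bonhomme} for the general principle. Isolating one partition by means of a uniquely colorable graph is a device of \citet{GKP}. They integrate out independent auxiliary nodes, which we cannot do, so our construction must determine the label of every node it uses.

\section{Model Description}
Let $A$ be the adjacency matrix of an undirected network on $[n]=\{1,\dots,n\}$ without self-loops. A latent DCSBM $\{B,\mu\}$ with $K$ communities has the following components.

\begin{enumerate}
\item \textbf{Connection Matrix $B$}: a fixed symmetric $K\times K$ matrix with nonnegative entries.
\item \textbf{Latent Variables $(Z,\Theta)$}: node $i$ has a label $z_i\in[K]$ and a degree parameter $\theta_i\geq0$. We write $Z$ for the $n\times K$ indicator matrix of the labels and $\Theta=\diag(\theta_1,\dots,\theta_n)$. The \emph{members} of community $k$ are the nodes with $z_i=k$ and $\theta_i>0$.
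\item \textbf{Mixing Law $\mu$}: the joint law of $(Z,\Theta)$. It has bounded support and is otherwise unrestricted.
\end{enumerate}

Given $(Z,\Theta)$, the variables $A_{ij}$, $i<j$, are independent and nonnegative, with means $\Delta_{ij}$, where
\[
\Delta=\Theta ZBZ^\top\Theta .
\]
The \emph{network law} is the marginal law of $A$. All counterexamples below have Bernoulli links.

We call $B$ \emph{reduced} if $K\geq2$ and any two of its rows are linearly independent. This assumption is unavoidable. If row $b$ is $c$ times row $a$, then replacing each $(z_i,\theta_i)=(b,\theta)$ by $(a,c\theta)$ removes a community without changing $\Delta$. We call $B$ and $\tilde B$ \emph{equivalent} if $\tilde B=P^\top DBDP$ for a permutation matrix $P$ and a positive diagonal matrix $D$. Equivalent matrices produce the same network laws, since $P$ and $D$ can be absorbed into $\mu$. For $\sigma$ in the symmetric group $S_K$, we put $B^\sigma_{ab}=B_{\sigma(a)\sigma(b)}$.

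Consider polynomials in variables $x_{ij}=x_{ji}$, $i\neq j$. We call such a polynomial \emph{balanced} if it is a linear combination of monomials $\prod_{ij\in F}x_{ij}$, where the simple graphs $F$ all have the same degree $d_i$ at each node $i$. A product of balanced polynomials in disjoint sets of variables is balanced.

\begin{lemma}\label{lem1}
If $\phi$ is balanced with degrees $d_1,\dots,d_n$, then
\[
\E[\phi(A)]=\E[\phi(\Delta)]=\E\Big[\phi(ZBZ^\top)\prod_{i}\theta_i^{d_i}\Big].
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}:} No monomial repeats a variable, so conditional independence gives $\E[\phi(A)\mid Z,\Theta]=\phi(\Delta)$. Every monomial of $\phi(\Delta)$ carries the same factor $\prod_i\theta_i^{d_i}$. \hfill$\Box$

\medskip
We next build a balanced polynomial that recognizes one partition. A \emph{rectangle} consists of two row nodes $i,j$ and two column nodes $k,l$, all distinct. It uses the four variables in its determinant $x_{ik}x_{jl}-x_{il}x_{jk}$, which is balanced.

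Let $B$ be reduced and $s>6K$. Name $Ks$ of the nodes $(a,t)$, where $a\in[K]$ and the \emph{layer} $t$ lies in $\mathbb Z_s$. For each $a<b$, choose $c\neq c'$, depending on $a$ and $b$, with $B_{ac}B_{bc'}\neq B_{ac'}B_{bc}$. Define $p\in\{1,\dots,K\}$ and $q\in\{K+2,\dots,2K\}$ by
\[
p\equiv a+b \pmod K,\qquad q\equiv a+b\pmod{K-1}.
\]
For each $a<b$ and $t\in\mathbb Z_s$, form three rectangles:
\[
\begin{array}{c|c|c}
\text{type}&\text{row nodes}&\text{column nodes}\\ \hline
\mathrm{I}&(a,t),\ (b,t)&(c,t+p),\ (c',t+p)\\
\mathrm{II}&(a,t+1),\ (b,t)&(c,t+q),\ (c',t+q)\\
\mathrm{III}&(a,t),\ (b,t)&(a,t+2K+p),\ (b,t+2K+p)
\end{array}
\]
Let $\phi_0$ be the product of the determinants of all rectangles of types I and II. Type III is reserved for later use. We say that a labeling \emph{follows} $\sigma\in S_K$ if $z_{(a,t)}=\sigma(a)$ for all $a$ and $t$.

\begin{lemma}\label{lem2}
No two of these rectangles share a variable, so $\phi_0$ is balanced. If $Z$ follows the identity, then $\phi_0(ZBZ^\top)\neq0$. If $\tilde B$ is a connection matrix of order $\tilde K\leq K$ and $\phi_0(\tilde Z\tilde B\tilde Z^\top)\neq0$, then $\tilde K=K$, $\tilde B$ is reduced, and $\tilde Z$ follows some $\sigma\in S_K$.
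\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}:} In every rectangle, the layer of a column node minus that of a row node is some $\delta\in\{1,\dots,3K\}$ modulo $s$. As $s>6K$, a variable determines both $\delta$ and which of its endpoints is the row node. The three types have $\delta$ in $[1,K]$, $[K+1,2K]$ and $[2K+1,3K]$, so the type is also determined.

Let $u$ be the first coordinate of this row node, and $v\neq u$ that of the other row node. In types I and III, $\delta\equiv u+v$ modulo $K$, which determines $v$. In type II, $\delta-u$ is congruent modulo $K-1$ to $v$ if $v<u$, and to $v-1$ if $v>u$. These numbers run once through $1,\dots,K-1$, so $v$ is again determined. The layer of the row node now gives $t$. This proves the first assertion, and the second follows from the choice of $c$ and $c'$.

For the last assertion, the labels of the two row nodes of any rectangle of type I or II must index linearly independent rows of $\tilde B$. In particular, they differ. Type I shows that $\tilde K=K$, that $\tilde B$ is reduced, and that $\sigma_t(a)=\tilde z_{(a,t)}$ is a permutation for each $t$. Type II gives $\sigma_{t+1}(a)\neq\sigma_t(b)$ for $b>a$. Hence $\sigma_t^{-1}\sigma_{t+1}(a)\leq a$ for every $a$, which forces $\sigma_{t+1}=\sigma_t$. \hfill$\Box$

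\medskip
The polynomial $\phi_0$ leaves $K!$ labelings in each model. The next lemma separates them with few factors per position. If a group acts on a set $\Omega$ and $G:\Omega\to\R$, we write $G^\sigma(\omega)=G(\sigma\omega)$.

\begin{lemma}\label{lem3}
Let $K\geq2$, and let a subgroup $\Gamma$ of $S_K$ act on a finite set $\Omega$. Let $C,\tilde C:\Omega\to\R$ satisfy $\tilde C^\sigma\neq C$ for all $\sigma\in\Gamma$. There is a set $\mathcal V$ of at most $2K$ real numbers such that
\[
Q(G)=\prod_{\omega\in\Omega}\ \prod_{\alpha\in\mathcal V\setminus\{C(\omega)\}}\big(G(\omega)-\alpha\big)
\]
has two properties for all $\sigma\in\Gamma$: $Q(C^\sigma)\neq0$ if and only if $C^\sigma=C$, and $Q(\tilde C^\sigma)=0$. The first property can also be achieved when no $\tilde C$ is given.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem3}:} Write $E_\alpha(G)=\{\omega:G(\omega)=\alpha\}$. Then $Q(G)\neq0$ if and only if
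\begin{equation}\label{eq:level}
E_\alpha(G)\subseteq E_\alpha(C)\quad\text{for all }\alpha\in\mathcal V.
\end{equation}
Choose a minimal set of values $\alpha_1,\dots,\alpha_\ell$ such that every $\sigma\in\Gamma$ preserving all the sets $E_{\alpha_j}(C)$ satisfies $C^\sigma=C$. By minimality, the subgroups preserving the first $j$ of these sets, $0\leq j\leq\ell$, decrease strictly. A chain of subgroups of $S_K$ has fewer than $3K/2$ strict inclusions \citep{CST}, so $\ell+1\leq2K$. Let $\mathcal V$ consist of $\alpha_1,\dots,\alpha_\ell$ and at most one further value $\alpha_0$. For $G=C^\sigma$, the two sets in \eqref{eq:level} have the same size, so inclusion means equality. This gives the first property.

If $\tilde C$ takes some value more often than $C$ does, let $\alpha_0$ be that value. Then \eqref{eq:level} fails for every $\tilde C^\sigma$. Otherwise $C$ and $\tilde C$ take each value equally often, and inclusion again means equality. If no $\tilde C^\sigma$ has the same level sets as $C$ at $\alpha_1,\dots,\alpha_\ell$, no further value is needed. If one does, we may assume that it is $\tilde C$ itself, and we choose $\alpha_0$ with $E_{\alpha_0}(\tilde C)\neq E_{\alpha_0}(C)$. Suppose that $\tilde C^\sigma$ satisfies \eqref{eq:level}. Then $\sigma$ preserves $E_{\alpha_j}(C)$ for $1\leq j\leq\ell$, so $C^\sigma=C$. Hence $E_{\alpha_0}(\tilde C)=\sigma E_{\alpha_0}(C)=E_{\alpha_0}(C)$, a contradiction. \hfill$\Box$

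\section{The Identifiability Issue with Latent Parameters}
\subsection{What three members determine}
Community sizes are now random. We only ask them to be large on some event of positive probability.

\begin{condition}\label{con}
With positive probability under $\mu$, all $K$ communities have at least $s$ members.
\end{condition}

Under full rank, the size $s=3$ of \citet{PZH} still determines the number of communities.

\begin{proposition}\label{prop1}
If $B$ has full rank and Condition \ref{con} holds with $s=3$, then no latent DCSBM with fewer communities has the same network law. This can fail with $s=2$.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop1}:} There are disjoint sets $R_1,R_2,R_3$ of $K$ nodes which, with positive probability, all contain one member of every community. Let $x[R,R']$ denote the submatrix with rows $R$ and columns $R'$. The polynomial
\[
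\phi=\det x[R_1,R_2]\,\det x[R_2,R_3]\,\det x[R_3,R_1]
\]
is balanced. If some $R_j$ repeats a label, then $\phi(ZBZ^\top)=0$. Otherwise $\phi(ZBZ^\top)=(\det B)^3$, because the sign of the labeling of each $R_j$ occurs twice. Thus $\E[\phi(A)]\neq0$ by Lemma \ref{lem1}. With fewer than $K$ communities, a label is always repeated and $\E[\phi(A)]=0$.

For $s=2$, take $n=4$, $K=2$, $B_{11}=B_{22}=1$ and $B_{12}=b<1$. Let $Z$ be uniform among labelings with two nodes in each community. Independently, let $(\theta_1,\dots,\theta_4)$ be uniform on the grid $\{1/4,1/2,3/4,1\}^4$. A graph $F$ on four nodes is determined up to isomorphism by its degree vector $d$. Therefore
\[
\E\prod_{ij\in F}A_{ij}=h_b(d)\,\E\prod_i\theta_i^{d_i},
\]
where $h_b(0)=1$ and $h_b(d)\to1$ as $b\to1$. Put $h_b(d)=1$ for the other $d\in\{0,1,2,3\}^4$. Since Vandermonde matrices are invertible, a unique signed measure on the grid has the moments $h_b(d)\,\E\prod_i\theta_i^{d_i}$. For $b$ near $1$ it is close to uniform, hence a probability measure. With this law for $\Theta$, the model with $\tilde B=(1)$ has the same Bernoulli network law. \hfill$\Box$

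\subsection{Counterexamples}
The connection matrix is harder to identify than its order. For $L\geq2$, give the point $j/(2L)$ the weight $\binom{2L-1}{j-1}/2^{2L-2}$, $1\leq j\leq2L$. The odd $j$ define a probability law $\eta_L$ and the even $j$ define another, $\tilde\eta_L$. Each has $L$ atoms. Their moments agree up to order $2L-2$, because a finite difference of order $2L-1$ annihilates polynomials of lower degree.

\begin{example}\label{ex1}
Let $K\geq3$, $L=K-1$, $s=2K-4$ and $n\geq Ks$. Let $\xi$ be the vector of atoms of $\eta_L$, and put
\[
B=\begin{bmatrix}1_L1_L^\top&\xi\\ \xi^\top&1\end{bmatrix},\qquad \theta_i=\tfrac12,
\]
where $1_L$ is the vector of ones. Assign $s$ fixed nodes to community $K$, and label the others independently according to $\eta_L$. Define $\{\tilde B,\tilde\mu\}$ in the same way from $\tilde\eta_L$. Both matrices are reduced and positive, and both models satisfy Condition \ref{con}. The matrices are not equivalent, since they have unit diagonals and different sets of entries.

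A random label affects only the links from its node to the $s$ fixed nodes. The probability of any pattern of these links is a polynomial of degree at most $s=2L-2$ in the corresponding atom. Hence the two network laws coincide.
\end{example}

These matrices have rank at most three. The next example shows that full rank does not restore a constant bound, even when the partition of the nodes is fixed.

\begin{example}\label{ex2}
Fix $s\geq3$ and put $L=\binom s2+2$. Take one community for each $a\in[L]$ and one for each even permutation $\tau$ of $[L]$. Choose $\xi_1,\dots,\xi_L\in(1/2,1)$ so that the numbers $j^2/\xi_a$, $j,a\in[L]$, are distinct. Let
\[
B_{aa}=\xi_a,\qquad B_{\tau\tau}=1,\qquad B_{a\tau}=B_{\tau a}=\varepsilon\,\tau(a),
\]
with all other entries zero. Obtain $\tilde B$ by exchanging $\xi_1$ and $\xi_2$. Both matrices are positive definite for small $\varepsilon>0$.

They are not equivalent. Indeed, the ratios $B_{kl}^2/(B_{kk}B_{ll})$ are unchanged by scaling. The rows with exactly $L$ nonzero off-diagonal entries give the sets of ratios $\{\varepsilon^2\tau(a)^2/\xi_a:a\in[L]\}$. Here $\tau$ runs over the even permutations for $B$ and over the odd ones for $\tilde B$.

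Now take a fixed group of $s$ nodes for each community, and let $\theta_i=1$. Draw a uniform even permutation $\gamma$. Give group $a$ the label $\gamma(a)$ and group $\tau$ the label $\tau\gamma^{-1}$. Only the link probabilities inside the groups $a\in[L]$ depend on $\gamma$ or on the choice between $B$ and $\tilde B$. For a graph with $e_a$ links inside group $a$, the difference between its two probabilities is therefore a multiple of
\[
\det\Big[\xi_b^{e_a}(1-\xi_b)^{\binom s2-e_a}\Big]_{a,b\in[L]}.
\]
There are only $L-1$ possible values of $e_a$, so two rows agree and the network laws coincide. For $s=3$, this example has $65$ communities.
\end{example}

\subsection{Identifiability of the latent DCSBM}
Our main result shows that Example \ref{ex1} has the worst possible order among matrices with positive diagonal. Define
\[
s(B)=\begin{cases}6K+1&\text{if all diagonal entries of $B$ are positive},\\ 22K^2&\text{otherwise}.\end{cases}
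\]

\begin{theorem}\label{thm1}
Let $B$ be reduced, and let $\{B,\mu\}$ satisfy Condition \ref{con} with $s=s(B)$. If a latent DCSBM $\{\tilde B,\tilde\mu\}$ with $\tilde K\leq K$ communities has the same network law, then $\tilde K=K$ and $\tilde B=P^\top DBDP$ for a permutation matrix $P$ and a positive diagonal matrix $D$.
\end{theorem}

The second model need not be reduced or satisfy Condition \ref{con}. If both models satisfy the hypotheses, then $\tilde K\leq K$ can be dropped by symmetry.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}:} We treat two cases: $s=6K+1$ with positive diagonal, and $s=22K^2$ with any diagonal. Suppose that $B$ and $\tilde B$ are not equivalent. Call the second model \emph{admissible} if $\tilde K=K$, $\tilde B$ is reduced, and it satisfies Condition \ref{con} with the same $s$. If it is admissible in the second case, the hypotheses are symmetric in the two models. We then assume that $\tilde B$ has no more nonzero entries than $B$.

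\emph{Step 1: reduction to permutations.} By Condition \ref{con}, we can name $Ks$ nodes so that the event
\[
\mathcal E=\{z_{(a,t)}=a\text{ and }\theta_{(a,t)}>0\text{ for all }a,t\}
\]
has positive probability. Construct $\phi_0$ on these nodes. We will find a balanced polynomial $\phi_1$ on the same nodes, sharing no variable with $\phi_0$, with the following properties for labelings $Z$ that follow a permutation $\sigma$.
\begin{itemize}
\item[(a)] $\phi_1(ZBZ^\top)\neq0$ when $\sigma$ is the identity.
\item[(b)] If $\phi_1(ZBZ^\top)\neq0$, then $B^\sigma=DBD$ for a positive diagonal $D$.
\item[(c)] If the second model is admissible, then $\phi_1(Z\tilde BZ^\top)=0$.
\end{itemize}

Given $\phi_1$, put $\phi=\phi_0\phi_1$. Let $v$ be the value of $\phi(ZBZ^\top)$ on $\mathcal E$, which is nonzero by Lemma \ref{lem2} and (a). Whenever $\phi(ZBZ^\top)\neq0$, Lemma \ref{lem2} and (b) show that $Z$ follows some $\sigma$ with $B^\sigma=DBD$. As $\phi$ is balanced, its value is then a positive multiple of $v$. Lemma \ref{lem1} gives $\E[\phi(A)]\neq0$ in the first model.

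If the second model is admissible, then $\phi(\tilde\Delta)=0$ by Lemma \ref{lem2} and (c). If it is not, then $\phi_0(\tilde\Delta)=0$ almost surely. This follows from Lemma \ref{lem2}, since $\phi_0$ has positive degree at all $Ks$ nodes. Either way $\E[\phi(A)]=0$ in the second model, a contradiction. It remains to construct $\phi_1$.

\emph{Step 2: positive diagonal.} Let $\Gamma=S_K$ act on the set $\Omega$ of two-element subsets of $[K]$, and put
\[
C(\{a,b\})=B_{ab}^2/(B_{aa}B_{bb}).
\]
Two connection matrices with positive diagonals give the same function if and only if they differ by a scaling $B\mapsto DBD$. If $\tilde K=K$ and $\tilde B$ has positive diagonal, define $\tilde C$ in the same way; otherwise omit it. Take $\mathcal V$ and $Q$ from Lemma \ref{lem3}.

For the rectangle of type III indexed by $a<b$ and $t$, write $t'$ for its column layer, and set
\[
X_{abt}=x_{(a,t)(b,t')}\,x_{(b,t)(a,t')},\qquad Y_{abt}=x_{(a,t)(a,t')}\,x_{(b,t)(b,t')}.
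\]
List $\mathcal V\setminus\{C(\{a,b\})\}$ as $\alpha_{ab1},\dots,\alpha_{ab\ell_{ab}}$, where $\ell_{ab}\leq2K<s$. Define
\[
\phi_1=\prod_{a<b}\Big[Y_{ab0}\prod_{t=1}^{\ell_{ab}}(X_{abt}-\alpha_{abt}Y_{abt})\Big].
\]
The factors are balanced and use different rectangles. When $Z$ follows $\sigma$, $\phi_1(ZBZ^\top)$ is a positive multiple of $Q(C^\sigma)$, which proves (a) and (b). If $\tilde B$ has positive diagonal, the same computation proves (c). If it does not, one of the factors $Y_{ab0}$ vanishes.

\emph{Step 3: invariants for any diagonal.} Let $N=\{(a,b):B_{ab}>0\}$, and let $\Gamma$ be the group of permutations preserving $N$. View $N$ as the edge set of a bipartite graph with row vertices $a$ and column vertices $\bar b$. It has no isolated vertex. Attach a variable $y_{ab}$ to each edge, with $y_{ab}$ and $y_{ba}$ distinct for $a\neq b$. For a row vertex $\rho$ and a vertex $u$ at distance $k$ from it, define
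\[
g_{\rho u}(y)=\sum\prod_{j=1}^k y_{e_j}^{(-1)^{k-j+1}},
\]
where the sum runs over the shortest paths $e_1,\dots,e_k$ from $\rho$ to $u$. In particular, $g_{\rho\rho}=1$. Let $\Omega$ consist of the triples $(\rho,a,b)$ with $(a,b)\in N$ in the component of $\rho$, and put
\[
c_{\rho ab}(y)=y_{ab}\,g_{\rho a}(y)\,g_{\rho\bar b}(y).
\]
The substitution $y_{ab}\mapsto\lambda_a\lambda_{\bar b}y_{ab}$ multiplies $g_{\rho u}$ by $\lambda_u^{-1}\lambda_\rho^{(-1)^k}$. Row vertices have even $k$ and column vertices have odd $k$, so $c_{\rho ab}$ is unchanged. Conversely, suppose that positive arrays $y,y'$ on $N$ give the same values of all $c_{\rho ab}$. Fixing one $\rho$ in each component shows that $y'_{ab}=\lambda_a\lambda_{\bar b}y_{ab}$ for some positive $\lambda$. If both arrays are symmetric, the geometric mean of the equations for $(a,b)$ and $(b,a)$ gives $y'=DyD$ with $D_{aa}=(\lambda_a\lambda_{\bar a})^{1/2}$.

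Let $C(\omega)$ be $c_\omega$ evaluated at $y_{ab}=B_{ab}^5$. For $\sigma\in\Gamma$, the matrix $B^\sigma$ gives $C^\sigma$. If a relabeling of $\tilde B$ has support $N$, define $\tilde C$ from it in the same way; otherwise omit $\tilde C$. The previous paragraph shows that Lemma \ref{lem3} applies. With $\Pi=\prod_{(a,b)\in N}y_{ab}$, consider
\begin{equation}\label{eq:factors}
\Pi\qquad\text{and}\qquad \Pi^2(c_\omega-\alpha),\quad \omega\in\Omega,\ \alpha\in\mathcal V\setminus\{C(\omega)\}.
\end{equation}
Every exponent in $c_\omega$ lies between $-2$ and $3$. Thus \eqref{eq:factors} lists at most $2K^4+1$ polynomials. Each has degree at most five in every variable and is homogeneous in every row and every column of $y$.

Evaluate their product at $y_{ab}=(B^\sigma_{ab})^5$. The factor $\Pi$ vanishes unless $\sigma\in\Gamma$, so the product is nonzero exactly when $\sigma\in\Gamma$ and $C^\sigma=C$. This includes the identity and implies that $B^\sigma$ is a scaling of $B$. Next let the second model be admissible, and take $y_{ab}=(\tilde B^\sigma_{ab})^5$. By our assumption on the numbers of nonzero entries, $\Pi$ vanishes unless $\tilde B^\sigma$ has support $N$. In that event another factor vanishes by Lemma \ref{lem3}.

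\emph{Step 4: conversion to a balanced polynomial.} Recall that $s=22K^2$. Split each of the sets of layers $\{0,\dots,10K^2-1\}$ and $\{11K^2,\dots,21K^2-1\}$ into $2K^2$ groups of five. The two sets are at cyclic distance $K^2+1>2K$, so $\phi_0$ uses no variable between them. There are $4K^4$ ways to pair a group from the first set with one from the second. Give each polynomial $f$ in \eqref{eq:factors} its own pair, say $(t_u)_{u\in\mathbb Z_5}$ and $(t'_u)_{u\in\mathbb Z_5}$. In each monomial of $f$, make the replacement
\[
y_{ab}^j\ \longmapsto\ \prod_{u\in\mathbb Z_5}\prod_{i=0}^{j-1}x_{(a,t_u)(b,t'_{u+i})}.
\]
No variable is repeated, because $j\leq5$. The degree at $(a,t_u)$ is the degree of $f$ in row $a$, and the degree at $(b,t'_u)$ is its degree in column $b$. The result is therefore balanced. When $Z$ follows $\sigma$, its value at $ZBZ^\top$ is $f$ evaluated at $y_{ab}=(B^\sigma_{ab})^5$, and likewise for $\tilde B$. Different pairs of groups use disjoint variables. The product $\phi_1$ of these polynomials is thus balanced, and it satisfies (a)--(c) by Step 3. \hfill$\Box$

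\subsection{Independent nodes}
We call a latent DCSBM \emph{independent} if the pairs $(z_i,\theta_i)$ are independent with a common law $\nu$, and $\Pr(z_i=k,\theta_i>0)>0$ for every $k$. Each community may have its own unknown degree law. Condition \ref{con} now holds as soon as $n\geq Ks$.

In this setting, the competing model need not be assumed to have communities at all. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It generates a network by drawing independent uniform variables $U_i$ and then independent links with probabilities $W(U_i,U_j)$.

\begin{theorem}\label{thm2}
Consider an independent DCSBM with Bernoulli links and reduced $B$, and let $n\geq Ks(B)$. If a graphon $W$ generates the same network law on $n$ nodes, then
\[
W(u,v)=\tilde\theta(u)\,\tilde\theta(v)\,B_{\tilde z(u)\tilde z(v)}\quad\text{almost everywhere}
\]
for some measurable $\tilde z:[0,1]\to[K]$ and $\tilde\theta:[0,1]\to[0,\infty)$. In particular, $6K^2+K$ nodes suffice when $B$ has positive diagonal.
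\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm2}:} We adapt the test for step functions in \citet[Proposition 14.44]{Lovasz} and \citet[Lemma 2]{GKP}, replacing differences by determinants. Take nodes $i$ and $i'$ for $0\leq i\leq K$. For each $i<j$, take two new disjoint pairs of nodes. For each of these pairs $\{k,l\}$, form
\[
(x_{ik}x_{jl}-x_{il}x_{jk})(x_{i'k}x_{j'l}-x_{i'l}x_{j'k}).
\]
The product $\psi$ of all these expressions is balanced and uses $2(K+1)^2\leq n$ nodes. In the DCSBM, two of the nodes $0,\dots,K$ share a label, so $\E[\psi(A)]=0$.

Under $W$, write $w_i=W(U_i,\cdot)\in L^2[0,1]$. Integrating out the pairs $\{k,l\}$ shows that $\E[\psi(A)]$ is a positive multiple of
\[
\E\prod_{i<j}\big(\langle w_i,w_{i'}\rangle\langle w_j,w_{j'}\rangle-\langle w_i,w_{j'}\rangle\langle w_j,w_{i'}\rangle\big)^2 .
\]
Let $S$ be the support of the law of $w_i$ in the separable space $L^2[0,1]$. The integrand is continuous and nonnegative, so it vanishes on all of $S^{2K+2}$. Setting $w_{i'}=w_i$ shows that any $K+1$ elements of $S$ include two that are linearly dependent. The elements of $S$ are nonnegative, so $S$ lies in at most $K$ rays.

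Hence $W(u,\cdot)=\tilde\theta(u)f_{\tilde z(u)}$ for almost every $u$, where there are at most $K$ nonnegative unit vectors $f_k$ and $\tilde\theta(u)=\|W(u,\cdot)\|\leq1$. By symmetry of $W$, we have $f_k(v)/\tilde\theta(v)=f_l(u)/\tilde\theta(u)$ for almost all $(u,v)$ with labels $k,l$ and positive $\tilde\theta$. Both sides must be a constant $\tilde B_{kl}$. Thus $W$ is a latent DCSBM with at most $K$ communities. Theorem \ref{thm1} applies, and we absorb $P$ and $D$ into $\tilde z$ and $\tilde\theta$. \hfill$\Box$

\medskip
The method of moments for networks \citep{BCL} works with the subgraph densities $t(F)=\E\prod_{ij\in F}A_{ij}$. In an independent DCSBM they are defined for every finite simple graph $F$, and
\begin{equation}\label{eq:density}
t(F)=\sum_{z:V(F)\to[K]}\ \prod_{i\in V(F)}m_{z_i}(d_i)\prod_{ij\in F}B_{z_iz_j},
\end{equation}
where $m_k(j)=\E[\theta_1^j\,\mathbf 1\{z_1=k\}]$. A node of degree $j$ brings in moments of order $j$, so it is natural to ask how small the degrees can be kept. We write $B_k$ for the $k$th row of $B$.

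\begin{theorem}\label{thm3}
Consider two independent DCSBMs, where $B$ is reduced with rank $r$ and $\tilde K\leq K$. Let $h\geq2(K-r)+3$. Their densities agree for all simple graphs of maximum degree at most $h$ if and only if $\tilde K=K$ and, after relabeling and rescaling the second model, $\tilde B=B$ and
\begin{equation}\label{eq:moments}
\sum_{k=1}^K\big(m_k(j)-\tilde m_k(j)\big)B_k^{\otimes j}=0,\qquad 1\leq j\leq h.
\end{equation}
For every $2\leq r\leq K$, there are two independent DCSBMs with inequivalent reduced matrices of order $K$ and rank $r$ whose densities agree up to maximum degree $2(K-r)+2$.
\end{theorem}

Under full rank, \eqref{eq:moments} says that $m_k(j)=\tilde m_k(j)$. Thus graphs of maximum degree three determine $B$ and the moments $m_k(1),m_k(2),m_k(3)$, up to scaling and permutation. The link with orthogonal invariants in the proof is known from edge coloring models \citep{Szegedy}. The last step of the identification is a form of simultaneous diagonalization \citep{LRA}.

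\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}:} Let $M=\diag(m_1(2),\dots,m_K(2))$. The eigendecomposition of $M^{1/2}BM^{1/2}$ gives $B=UJU^\top$, where $J$ is an invertible symmetric $r\times r$ matrix and $U^\top MU=I_r$. Let $u_k$ be the rows of $U$, and put
\[
T_j=\sum_k m_k(j)\,u_k^{\otimes j},\qquad\text{so that } T_2=I_r.
\]
By \eqref{eq:density}, $t(F)$ is obtained by placing $T_{d_i}$ at each node $i$ and $J$ on each edge, and contracting all indices. Since $u_k\mapsto B_k$ is the restriction of an injective linear map, the ``if'' part follows.

For the converse, construct $\tilde J$, $\tilde u_k$ and $\tilde T_j$ in the same way. A cycle of length $\ell\geq3$ has density $\mathrm{tr}(J^\ell)$, so $J$ and $\tilde J$ have the same order and eigenvalues. We claim that every complete contraction of copies of $J,T_1,\dots,T_h$ has the same value in the two models. Apart from factors $\mathrm{tr}(J^\ell)$, such a contraction is a multigraph, possibly with loops, with tensors $T_j$ at its nodes and a power $J^\ell$, $\ell\geq0$, on each edge. The eigenvalues are nonzero, so each such power is a linear combination of powers with $\ell\geq3$, with the same coefficients in both models. As $T_2=I_r$, an edge carrying $J^\ell$ can be replaced by a path of length $\ell$. The resulting graphs are simple and have maximum degree at most $h$, which proves the claim.

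By the first fundamental theorem of invariant theory \citep{Weyl}, complete contractions span the polynomial invariants of a tuple of tensors under the orthogonal group $O(r)$. These invariants separate orbits: approximate a continuous function separating two compact orbits by a polynomial, and average over the group. After an orthogonal change of coordinates, we therefore have $\tilde J=J$ and $\tilde T_j=T_j$ for $j\leq h$.

Put $e=K-r+1$, so that $2e+1\leq h$. For each $i$, there is a homogeneous polynomial $p_i$ of degree $e$ with $p_i(u_k)=\mathbf 1\{i=k\}$. To construct it, extend $u_i$ to a basis chosen among the $u_k$. One linear form vanishes on the other $r-1$ basis vectors and not on $u_i$. Each of the remaining $K-r$ vectors is annihilated by a linear form that is nonzero at $u_i$, because $B$ is reduced. Multiply these forms and normalize.

Let $V$ be the $K\times\tilde K$ matrix with $V_{ik}=p_i(\tilde u_k)$. For $w\in\R^r$, pair $T_{2e}$ with $p_ip_j$, pair $T_{2e+1}$ with $\langle w,\cdot\rangle p_ip_j$, and add. This gives
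\begin{multline*}
\diag\big(m_k(2e)+m_k(2e+1)\langle w,u_k\rangle\big)\\
=V\,\diag\big(\tilde m_k(2e)+\tilde m_k(2e+1)\langle w,\tilde u_k\rangle\big)\,V^\top .
\end{multline*}
At $w=0$ the left side has rank $K$, so $\tilde K=K$ and $V$ is invertible. Take determinants and use unique factorization of polynomials in $w$. All the moments are positive, so after relabeling each $\tilde u_k$ is a positive multiple of $u_k$. Rescaling the second model gives $\tilde u_k=u_k$ without changing $\tilde T_j$. Hence $\tilde B=B$ and \eqref{eq:moments} holds.

For the last assertion, put $L=K-r+2$, and let $\xi$ list the atoms of $\eta_L$ in increasing order. Let $B$ be block diagonal with blocks $1_L1_L^\top+\xi\xi^\top$ and $I_{r-2}$, and let $\theta_i=1/2$. Give the first $L$ labels the probabilities $\eta_L/(r-1)$, and each other label the probability $1/(r-1)$. Define the second model from $\tilde\eta_L$. Both matrices are reduced and have rank $r$. A density of maximum degree at most $2L-2=2(K-r)+2$ depends on $\eta_L$ only through its moments up to that order, so these densities agree. The least positive value of $B_{ab}/(B_{aa}B_{bb})^{1/2}$ is $\cos(\arctan\xi_L-\arctan\xi_1)$. It is invariant under equivalence. It changes when the atoms are shifted by $1/(2L)$, because $\arctan$ is strictly concave on $(0,\infty)$. \hfill$\Box$

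\subsection{Additional remarks}
The results above concern $B$ and moments of positive order. The community proportions, which are identifiable in the SBM, need not be determined by any finite number of nodes.

\begin{example}\label{ex3}
Fix $n$ and a reduced $B$ with entries in $[0,1]$. Let $\nu$ be uniform on $[K]\times\{1/n,2/n,\dots,1\}$. The signed measure with weight $(-1)^{j-1}\binom nj$ at $j/n$ has total mass one, and its moments of orders $1,\dots,n-1$ vanish. Add a small multiple $\varepsilon$ of it to community $1$, and subtract the same multiple from community $2$. The new law $\tilde\nu$ gives these communities the proportions $1/K\pm\varepsilon$. In \eqref{eq:density}, the numbers $m_k(0)$ enter only through their sum. Hence the two network laws on $n$ nodes coincide.
\end{example}

Theorem \ref{thm1} also has a consequence for fixed parameters. Suppose that we observe independent Bernoulli networks $A^{(1)},A^{(2)},\dots$, each on $n$ nodes. They share a matrix $B$ with entries in $[0,1]$, but each has its own nonrandom parameters $(Z^{(l)},\Theta^{(l)})$, with degree parameters in $[0,1]$. No node is observed twice, so the number of nuisance parameters grows in proportion to the data. As in \citet{KW}, we fit a mixing law. Let $\mathcal L(B,\mu)$ denote the network law. Let $(\hat B_N,\hat\mu_N)$ minimize the total variation distance from $\mathcal L$ to the empirical law of the first $N$ networks, over symmetric matrices in $[0,1]^{K\times K}$ and laws on $([K]\times[0,1])^n$.

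\begin{proposition}\label{prop2}
Let $B$ be reduced. Suppose that, for some $\varepsilon>0$ and all large $N$, at least $\varepsilon N$ of the first $N$ networks have $s(B)$ or more nodes with $\theta_i\geq\varepsilon$ in every community. Then, almost surely, every limit point of $\hat B_N$ is equivalent to $B$.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop2}:} With the weak topology on $\mu$, the parameter space is compact and $\mathcal L$ is continuous. Let $\mu_N$ be the empirical law of the first $N$ pairs $(Z^{(l)},\Theta^{(l)})$. By the strong law for bounded independent variables, the distance from $\mathcal L(B,\mu_N)$ to the empirical network law tends to zero almost surely. So does the distance from $\mathcal L(B,\mu_N)$ to $\mathcal L(\hat B_N,\hat\mu_N)$. Given a limit point $\tilde B$, pass to a subsequence along which $(\hat B_N,\hat\mu_N,\mu_N)\to(\tilde B,\tilde\mu,\mu)$. Then $\mathcal L(\tilde B,\tilde\mu)=\mathcal L(B,\mu)$. The set of latent values described in the hypothesis is closed, so it has probability at least $\varepsilon$ under $\mu$. Theorem \ref{thm1} completes the proof. \hfill$\Box$

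\section{Conclusion}
A reduced connection matrix remains identifiable when the memberships and degree parameters are latent and arbitrarily dependent, provided that the communities are large enough with positive probability. For matrices with positive diagonal and $K\geq3$, the least size that always suffices lies between $2K-3$ and $6K+1$. The proofs of identifiability use only conditional independence and conditional means, so Theorems \ref{thm1} and \ref{thm3} also cover Poisson and other nonnegative links. We have not determined the exact constant, whether a linear size suffices when the diagonal has zeros, or the correct order under full rank.

\end{document}
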